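# The Price of Late Detection in Server-Side Distributed Unlearning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Server-side unlearning is meant to repair a federated model when some users are found to be malicious after training has ended. Existing methods store the training history and try to approach the model that would have been trained without these users. In this work we determine how close any method can get, for smooth strongly convex losses. With $U$ users, of which up to $k$ are malicious, the minimax mean-squared error over all gradient-based training and unlearning procedures equals, up to universal constants, that of training with only
$$n^\star=\frac{\log(1+k)}{\log\big(U/(U-k)\big)}$$
honest users. For a fixed malicious fraction, $n^\star$ is of order $\log U$. This holds even with unlimited storage, perfect detection, and identically distributed honest data. Detecting the attackers late improves on never detecting them by only a logarithmic factor, and closing the gap to retraining takes a constant fraction of the gradients that retraining uses. The optimum is attained by training on random shards of users and storing no gradients. We also determine the minimax error under a storage budget, for heterogeneous users, and for losses with a Lipschitz Hessian.

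**Index Terms**—Machine unlearning, federated learning, Byzantine users, minimax rates, sharding.

## I. Introduction

Learning systems collect data from sources that cannot all be vetted in advance. When a source later proves harmful, its influence has to be removed from the trained model. Doing so without retraining is the goal of *machine unlearning* [2].

In federated learning (FL) [3], the sources are remote users who send gradients to a server. A malicious user may be exposed long after training, when the honest users can no longer be reached. The server must then repair the model from what it has stored. This task is called *server-side unlearning*.

Most approaches rely on the training history. FedEraser [4], FedRecover [5], and Crab [6] combine stored updates with further computation by the remaining users, while Fast-FedUL [7] uses the stored updates alone. Lang, Helvits, and Shlezinger [1] compress the history and show, under decay assumptions on the gradients, that the distance to the train-from-scratch model stays bounded. They leave the convergence of server-side unlearning to future work. A different approach trains separate models on groups of samples or users [2], [8], [9], at the cost of giving each model less data.

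Known limits of unlearning concern other questions. They bound the memory needed to honor deletions [10], [11], the error of an unlearner with prescribed partial information [12], or the statistical cost of certified deletion [13]. The computational cost of unlearning corrupted samples, with access to the retained data, is studied in [14]. None of these results bounds the error of a server that designs the training procedure freely and stores everything it receives. Byzantine-robust learning [15]–[17] treats the case in which the attackers are never identified.

The two extremes are thus understood: the attackers are known before training, or they are never known. The goal of this work is to settle the case between them, for which server-side unlearning was designed. One might expect late detection to be nearly as good as early detection, since the server ends up with equally many honest gradients and knows which they are. We show that it is nearly as bad as no detection. The attackers can ensure that almost all honest gradients are evaluated at uninformative points.

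Our contributions are as follows:

- **Minimax Error:** For every $1\le k<U$, we determine the optimal error up to universal constants, including the case where honest users supply further gradients after detection (Theorem IV.1). The lower bound is the main new ingredient. To our knowledge, it is the first for this problem that covers all training procedures.
- **Optimality of Sharding:** Random sharding with a suitable shard size attains the bound. It stores at most $4k$ models, however long training lasts.
- **Memory–Accuracy Tradeoff:** We determine the optimal error for every storage budget above a constant number of models (Theorem IV.2).
- **Convergence to Retraining:** For heterogeneous users, the optimal error approaches the order of the train-from-scratch error only at rate $1/\log T$ in the number of rounds $T$ (Theorem IV.3). With a Lipschitz Hessian, late detection is harmless exactly up to a threshold on $k$ of order $\sqrt{UT}$ (Theorem IV.4).

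Section II formulates the problem and Section III describes the sharding scheme. Section IV states and discusses the results, and Section V concludes. The proofs are in the Appendix.

Throughout, $\|\cdot\|$ is the Euclidean norm, $[U]=\{1,\dots,U\}$, and $I(\cdot\,;\cdot)$ is mutual information. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive universal constants that may change between lines, and $a\asymp b$ means $cb\le a\le Cb$.

## II. System Model

We describe training in Subsection II-A and unlearning in Subsection II-B. Table I lists the main symbols.

**Table I: Main symbols.**

| Symbol | Description |
|---|---|
| $U,\ T,\ M$ | numbers of users, rounds, and model parameters |
| $\mathcal K,\ k$ | malicious set, and a known bound on its size |
| $B$ | bits stored after training |
| $A$ | gradients supplied after detection |
| $\mu,\ L,\ \kappa=L/\mu$ | strong convexity, smoothness, condition number |
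| $\sigma^2,\ R$ | bounds on the gradient variance and on $\lVert w^\star\rVert$ |

### A. Distributed Learning

The server seeks the minimizer $w^\star\in\mathbb R^M$ of $\mathcal L(w)=\mathbb E_{\xi\sim\mathcal D}f(w;\xi)$. It accesses the loss only through the users. In each of $T$ rounds it sends a point $w_t^u$ to each user $u$. The points may differ between users, and may depend arbitrarily on earlier replies and on a random seed. An honest user returns
$$g_t^u=\nabla f(w_t^u;\xi_t^u)$$
for a fresh sample $\xi_t^u\sim\mathcal D$. This includes federated averaging, with each local step counted as a round.

The users in a set $\mathcal K\subset[U]$, with $|\mathcal K|\le k$ and $1\le k<U$, are malicious. The set is fixed before training, independently of the seed. Its members may collude, observe all communication, and return arbitrary vectors.

### B. Distributed Unlearning

*1) Unlearning Task:* After round $T$, the server keeps a record $Y$ of at most $B$ bits, computed from the seed and all replies. For $B=\infty$ it may keep everything. As in [1], the seed remains available at no cost. The set $\mathcal K$ is then revealed. The server may make $A$ further adaptive queries to honest users, each answered with a fresh sample, and outputs a model $\hat w$. Server-side unlearning is the case $A=0$.

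*2) Performance Measure:* The minimax error is
$$\mathcal R(B,A)=\inf_{\text{server}}\ \sup_{f,\,\mathcal D,\,\mathcal K,\,\text{attack}}\ \mathbb E\|\hat w-w^\star\|^2 .$$
The infimum is over the training, storage, and unlearning rules together. The losses range over the class in Subsection IV-A. We write $\mathcal R=\mathcal R(\infty,0)$ and
$$\epsilon^2=\frac{\sigma^2}{\mu^2UT},\qquad \lambda=\log\frac{U}{U-k},\qquad n^\star=\frac{\log(1+k)}{\lambda}.\tag{1}$$
Here $\epsilon^2$ is the order of the error without attackers. Since $\lambda=\log\big(1+\frac{k}{U-k}\big)$, elementary estimates and Bernoulli's inequality give
$$\frac kU\le\lambda\le\frac{k}{U-k},\qquad 1\le n^\star\le U-k.\tag{2}$$

## III. Sharded Distributed Unlearning

The scheme that attains our bounds combines known tools: sharding [2], random grouping of users [8], one-shot averaging [18], and the geometric median [19]. What matters here is the choice of the shard size.

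### A. Training a Shard

A *shard* is a set $\mathcal S$ of users, and it is *clean* if $\mathcal S\cap\mathcal K=\emptyset$. To train it, the server starts from $w_0=0$ and runs $2T_0$ rounds of stochastic gradient descent using only its members:
$$w_{t+1}=w_t-\frac{\eta_t}{|\mathcal S|}\sum_{u\in\mathcal S}g_t^u,\qquad \eta_t=\frac{2}{2L+\mu\max\{t-T_0,0\}}.\tag{3}$$
This type of step size is standard [24]. Unless stated otherwise, $T_0=\lfloor T/4\rfloor$.

### B. Encoding and Decoding

The scheme has two parameters, a shard size $n$ and a shard count $J$, with $Jn\le U$.

*1) Encoder:*

**E1 Random Shards.** Draw $J$ disjoint shards of size $n$ uniformly at random. Train them in parallel during the first half of the rounds, and keep their final models.

**E2 Backup Shards.** Fix $J_0=\min\{3k,U\}$ disjoint shards of size $\lfloor U/J_0\rfloor$. Train them during the second half, and keep their final models. Since $J_0>k$, at least one is clean.

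**E3 Differential Quantization.** This step is used only when $B<\infty$. Replace the backup models by their quantized geometric median. Store each model of E1 as a coarsely quantized offset from this median. The codebooks are given in Appendix C.

*2) Decoder:*

**D1 Averaging.** Regenerate the random shards from the seed, and output the average of the clean shards' models.

**D2 Fallback.** If no random shard is clean, output the model of the first clean backup shard, or the stored median if E3 was used.

Without E3, the output does not depend on any message of a malicious user.

## IV. Theoretical Evaluation

We list the assumptions in Subsection IV-A and state the main result in Subsection IV-B. Subsection IV-C treats storage, Subsection IV-D treats other learning tasks, and Subsection IV-E discusses the results.

### A. Assumptions

- *AS1:* $\mathcal L$ is $\mu$-strongly convex, its gradient is $L$-Lipschitz, and $\|w^\star\|\le R$.
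- *AS2:* For all $w$, $\nabla f(w;\xi)$ has mean $\nabla\mathcal L(w)$ and $\mathbb E\|\nabla f(w;\xi)-\nabla\mathcal L(w)\|^2\le\sigma^2$.
- *AS3:* $L\ge2\mu$, $\ R\ge\sigma/\mu>0$, $\ M\ge40\log(2UT)$, and $T\ge T_{\min}:=8\kappa\log(2R/\epsilon)$.

AS1–AS2 are the usual assumptions of stochastic optimization. AS3 asks for a nondegenerate class, logarithmic dimension, and enough rounds to forget the initial point. It implies $T\ge\max\{4,\lambda\}$.

### B. Minimax Error

We first record the two baselines. They are known in essence [16], [17], [19], and are included for comparison within one model.

**Proposition IV.1.** *Let AS1–AS3 hold. If $\mathcal K$ is revealed before training, the minimax error is of order $\sigma^2/(\mu^2(U-k)T)$. If $\mathcal K$ is never revealed and $k\le U/3$, it is of order $k\epsilon^2$.*

*Proof:* See Appendix F. ∎

Our main result determines the error of late detection.

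**Theorem IV.1.** *Let AS1–AS3 hold. For every $1\le k<U$ and $0\le A\le UT$,*
$$\boxed{\ \mathcal R(\infty,A)\asymp\frac{\sigma^2}{\mu^2\,(n^\star T+A)}\ }\tag{4}$$
*For $A=0$, this error is attained by the scheme of Section III with at most $4k$ stored models. The lower bound holds even if the malicious users follow the protocol and only poison their samples before training.*

*Proof:* See Appendix B. ∎

For $k\le U/3$, the three situations compare as in Table II.

**Table II: Order of the minimax error.**

| Attackers revealed | Before training | After training | Never |
|---|---|---|---|
| Error | $\epsilon^2$ | $\dfrac{k}{\log(1+k)}\,\epsilon^2$ | $k\,\epsilon^2$ |

By (4), the whole training history is worth as much as $n^\star T$ fresh gradients. Once $U-k$ is much larger than $n^\star$, matching the train-from-scratch error requires $A$ of order $(U-k)T$, which is the cost of retraining.

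The metric in [1] is the mean-squared distance to the train-from-scratch model. When trained by (3), that model has error at most $C\sigma^2/(\mu^2(U-k)T)$. By the triangle inequality, (4) with $A=0$ holds for this metric too whenever $U-k\ge Cn^\star$.

The lower bound works as follows. The attackers complete the honest data to a mixture that is equally consistent with $e^{\Omega(m)}$ locations of the optimum, at squared distances of order $\lambda\sigma^2/(\mu^2Tm)$ from each other. Near each location the loss has its own small perturbation, which is visible only from there. Detection reveals the correct location. However, for $m$ of order $\log(1+k)$, the server's queries have been spread over too many locations to reveal the perturbation there.

### C. Storage Analysis

Let $b=\lceil\log_2(1+2R/\epsilon)\rceil$. Then $Mb$ bits describe one model to accuracy $\epsilon$.

**Theorem IV.2.** *Let AS1–AS3 hold and $k\le U/3$. There is a universal $C_1$ such that, for every $B\ge C_1Mb$,*
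$$\mathcal R(B,0)\asymp\frac{k\,\epsilon^2}{\log\big(1+\min\{k,\,B/M\}\big)}.\tag{5}$$

*Proof:* See Appendix C. ∎

For any fixed $\delta>0$, $O(M(b+k^\delta))$ bits therefore achieve the same order of error as unlimited storage. The full history takes $UTMb$ bits at $b$ bits per parameter.

### D. Other Learning Tasks

*1) Heterogeneous Users:* We now replace AS1–AS2 by the following assumption.

- *AS4:* After $\mathcal K$ is fixed, each honest user independently draws its own distribution $\mathcal D_u$ from a common prior. Its loss $\mathcal L_u$ is $\mu$-strongly convex, has an $L$-Lipschitz gradient, and satisfies AS2. The minimizer $w^\star$ of $\mathcal L=\mathbb E\mathcal L_u$ has norm at most $R$. The vector $\nabla\mathcal L_u(w^\star)$ has mean zero and second moment at most $\zeta^2\le\sigma^2$.

**Theorem IV.3.** *Let AS3–AS4 hold, $k\le U/3$, and $T\ge2T_{\min}^2$. With $H=1+T\zeta^2/\sigma^2$,*
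$$\mathcal R\asymp\frac{\zeta^2+\sigma^2/T}{\mu^2U}\left(1+\frac{k}{\log(1+kH)}\right).\tag{6}$$

*Proof:* See Appendix D. ∎

The first factor is the order of the train-from-scratch error. Theorem IV.3 thus gives a minimax answer to the convergence question of [1]. For $\zeta>0$, server-side unlearning eventually reaches this order, but it needs $e^{\Omega(k)}$ rounds to do so.

*2) Smoother Losses:* We return to identically distributed users. Additional smoothness can remove the penalty, and the next result determines when.

**Theorem IV.4.** *Let AS1–AS3 hold and $k\le U/3$. Restrict the class to losses $\mathcal L$ whose Hessian is $\rho$-Lipschitz in operator norm, and let $\chi=k\rho\epsilon/\mu$. Then*
$$\mathcal R\asymp\epsilon^2\left(1+\min\left\{\frac{k}{\log(1+k)},\ \frac{\chi^2}{\log^2(2+\chi)}\right\}\right).\tag{7}$$

*Proof:* See Appendix E. ∎

Late detection therefore matches retraining if and only if $k=O\big(1+\mu^2\sqrt{UT}/(\rho\sigma)\big)$.

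*3) Bounded Noise:* The hard instance for Theorem IV.1 uses rare large gradients. The small gain from late detection does not depend on them.

**Proposition IV.2.** *Let AS1–AS3 hold and $k\le U/3$. Restrict the class by requiring $\|\nabla f(w;\xi)-\nabla\mathcal L(w)\|\le\sigma$ almost surely. Then*
$$\mathcal R\ge\frac{c\,\sigma^2}{\mu^2T}\left(\frac1U+\frac{(k/U)^2}{\log^2(1+k)}\right).\tag{8}$$

*Proof:* See Appendix F. ∎

In this class, the algorithm of Alistarh, Allen-Zhu, and Li [15] attains the right side of (8) up to logarithmic factors, with high probability, without being told $\mathcal K$.

### E. Discussion

Work on server-side unlearning has treated the size of the stored history as the main obstacle. Theorems IV.1–IV.2 show that, in the worst case, even the complete history is no more useful than a small number of shard models. The limit comes from having to choose the query points before knowing whom to trust.

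The results are minimax, and their constants are not optimized. History-based methods can do better on particular losses. The lower bounds also rely on the federated constraint that the server sees gradients and cannot collect the sample losses themselves.

Two logarithmic gaps remain. Proposition IV.2 is tight only up to logarithmic factors. Also, the upper bounds use the independence of $\mathcal K$ from the seed. If the attacker chooses $\mathcal K$ after seeing the shards, the lower bound persists and the backup shards still give error $Ck\epsilon^2$. We do not determine whether the factor $\log(1+k)$ can be gained in that case.

## V. Conclusions

We determined the minimax error of unlearning late-detected malicious users in smooth strongly convex distributed learning. Whatever the server stores, it recovers only the accuracy of training with $n^\star$ honest users, and random sharding attains this accuracy. The same scheme and the same lower-bound construction give the optimal error under limited storage, heterogeneous data, and Lipschitz Hessians.

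## Appendix

We write
$$V_n=\frac{\sigma^2}{\mu^2nT},\qquad V=\frac{\lambda\sigma^2}{\mu^2T}.$$
By (2), $k\epsilon^2\le V$. If $k\le U/3$, then also $V\le\frac32k\epsilon^2$, $\lambda\le\frac12$, and $e^{2\lambda}\le3$. Setting $\rho=\infty$ means that no condition is placed on the Hessian.

### A. Auxiliary Results

We state five lemmas and defer their proofs to Appendix G. The first three concern the scheme.

**Lemma A.1 (Clean Shard).** *Let $\mathcal L$ be $\mu$-strongly convex with an $L$-Lipschitz gradient. Suppose the averaged gradient in (3) is conditionally unbiased with variance at most $\sigma^2/n$. Then $w=w_{2T_0}$ satisfies*
$$\mathbb E\|w-w^\star\|^2\le\frac{8\sigma^2}{\mu^2nT_0}+2e^{-2T_0/\kappa}\|w^\star\|^2 .$$
*If the Hessian is $\rho$-Lipschitz, then also*
$$\|\mathbb Ew-w^\star\|\le\frac{4\rho\sigma^2}{\mu^3nT_0}+e^{-T_0/\kappa}\|w^\star\|.$$

Under AS1–AS3 we have $T_0\ge T/8$ and $e^{-T_0/\kappa}R\le\epsilon$. A clean shard of size $n\le U$ thus has error at most $CV_n$ and bias at most $C\rho V_n/\mu+\epsilon$. Backup shards have size at least $U/(6k)$, so a clean one has error at most $Ck\epsilon^2$.

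**Lemma A.2 (Random Shards).** *Let AS1–AS3 hold, $1\le n\le\frac{U-k}{2}+1$, and $1\le J\le U/n$. The number $X$ of clean random shards satisfies $\mathbb EX\ge Je^{-2\lambda n}$ and $\operatorname{Var}X\le\mathbb EX$. Without step E3,*
$$\mathbb E\|\hat w-w^\star\|^2\le C\left[\min\Big\{V_n,\frac{\rho^2V_n^2}{\mu^2}\Big\}+\epsilon^2+\frac{e^{2\lambda n}}{J}\,(V_n+k\epsilon^2)\right].\tag{9}$$

**Lemma A.3 (Median).** *Let AS1–AS3 hold and $k\le U/3$. The geometric median of the backup models has mean-squared error at most $Ck\epsilon^2$, also conditionally on the random shards.*

The lower bounds add a random linear term, which we call a *tilt*, to each sample loss.

**Definition A.1 (Masking Family).** A masking family of dimension $m$ and spread $\Delta$ is a collection $\{P_\theta\}_{\theta\in\{\pm1\}^m}$ of finitely supported laws for one user's tilts $(z_1,\dots,z_T)\in(\mathbb R^m)^T$, such that
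$$\mathbb E_\theta z_t=\frac{\Delta}{\sqrt m}\,\theta\quad\text{for all }t,\qquad\sum_{z_1,\dots,z_T}\max_\theta P_\theta(z_1,\dots,z_T)\le e^{\lambda/16}.\tag{10}$$

**Lemma A.4 (Existence).** *Under AS3, the following masking families exist for every $m\ge1$, where (b) and (c) assume $k\le U/3$. All have $\Delta\le\sigma$.*

*(a) The tilts are i.i.d., $\mathbb E\|z_t\|^2=\sigma^2/2$, and $\Delta^2=\lambda\sigma^2/(32Tm)$.*

*(b) The tilts are all equal, $\mathbb E\|z_t\|^2=\zeta^2$ for a given $0<\zeta\le\sigma$, and $\Delta^2=\lambda\zeta^2/(16m)$.*

*(c) The tilts are i.i.d., $\|z_t\|=\sigma/4$, and $\Delta^2=\lambda^2\sigma^2/(4096\,Tm^2)$.*

**Lemma A.5 (Lower Bound).** *Let AS3 hold and $1\le m\le M/2$. Associate family (a) with the class AS1–AS2, family (b) with AS4, and family (c) with the class of Proposition IV.2. In the last two cases let $A=0$. For the associated class, restricted to $\rho$-Lipschitz Hessians,*
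$$\mathcal R(B,A)\ge c\min\left\{\frac{\Delta^2}{\mu^2},\ \frac{\rho^2\Delta^4}{\mu^6},\ \frac{\sigma^2}{\mu^2A},\ e^{m/8}\epsilon^2\right\},\tag{11}$$
*where the third term is infinite for $A=0$. The last term can be omitted if $e^{m/8}\ge128B/M$.*

The proof of Lemma A.5 builds on three earlier ideas. Dominating many distributions by one mixture is used for list-decodable estimation in [20]. Exponentially many local perturbations of a convex loss appear in [21]. Bounding the information in each oracle reply follows [22].

### B. Proof of Theorem IV.1

*1) Upper Bound:* We show that for each integer $1\le g\le k$ there are parameters with $J\le g$ such that
$$\mathbb E\|\hat w-w^\star\|^2\le\frac{CV}{\ell},\qquad\ell=\log(1+g).\tag{12}$$

If $\ell<8\lambda$, use only the backup. Its error is at most $Ck\epsilon^2\le CV_1\le8CV/\ell$.

Otherwise take $n=\lfloor\ell/(8\lambda)\rfloor$ and $J=\min\{g,\lfloor U/n\rfloor\}$. Then $n\le n^\star/8\le(U-k)/8$, and $\epsilon^2\le V_n\le16V/\ell$. Moreover,
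$$\Big\lfloor\frac Un\Big\rfloor\ge\frac{U}{2n}\ge\frac{4U\lambda}{\ell}\ge\frac{4g}{\ell},$$
so $J\ge g/(2\ell)$. It follows that
$$\frac{e^{2\lambda n}}{J}\le\frac{2\ell(1+g)^{1/4}}{g}\le\frac C\ell.\tag{13}$$
Substituting in (9) proves (12).

For $g=k$, the bound (12) is $C\sigma^2/(\mu^2n^\star T)$, and the scheme stores $J+J_0\le4k$ models. This suffices when $A\le n^\star T$. When $A>n^\star T\ge T$, the server instead runs (3) after detection with $\lfloor A/T\rfloor$ gradients per step. Its error is at most $C\sigma^2/(\mu^2A)$ by Lemma A.1.

*2) Lower Bound:* Apply Lemma A.5 to family (a), with $\rho=\infty$ and
$$m=m_k:=\lceil16\log(1+k)\rceil\le M/2.$$
Then $\Delta^2/\mu^2=V/(32m_k)\asymp\sigma^2/(\mu^2n^\star T)$. By (2),
$$U\lambda\le\frac{Uk}{U-k}\le k(1+k)\le e^{m_k/8}.$$
Hence $e^{m_k/8}\epsilon^2\ge V$, and the last term of (11) is not the minimum. We obtain
$$\mathcal R(\infty,A)\ge\frac{c\,\sigma^2}{\mu^2\max\{n^\star T,A\}}.$$
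The attack in Lemma A.5 only changes the malicious users' samples, which proves the last claim of the theorem. ∎

### C. Proof of Theorem IV.2

*1) Upper Bound:* Use the parameters of (12), and implement E3 as follows. Project the median and the models of E1 onto the ball of radius $R$, which cannot increase their errors. Recall that a ball of radius $a$ in $\mathbb R^M$ contains a $\delta$-net with at most $(1+2a/\delta)^M$ points.

Round the median to an $\epsilon$-net of the ball, using $Mb$ bits. Let $d_j$ be the offset of the $j$th model from the rounded median, so $\|d_j\|\le2R\le2^b\epsilon$. Store the least $i\in\{0,\dots,b\}$ with $\|d_j\|\le2^i\epsilon$. Also store the point nearest to $d_j$ in a $(2^i\epsilon/g)$-net of the ball of radius $2^i\epsilon$. The total number of bits is at most
$$Mb+g\big(\lceil\log_2(b+1)\rceil+2gM\big)\le C_2M(b+g^2)$$
for a universal $C_2\ge1$.

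The $j$th model is recovered to within $(\epsilon+2\|d_j\|)/g$. Conditionally on the random shards, a clean shard has $\mathbb E\|d_j\|^2\le CV$ by Lemmas A.1 and A.3. Its recovered model therefore has error at most $C(V_n+V/g^2)\le CV/\ell$. By convexity, so does the average in D1.

The fallback has conditional error at most $CV$. By Lemma A.2, Chebyshev's inequality, and (13), it is used with probability at most $1/\mathbb EX\le C/\ell$. When $\ell<8\lambda$, the rounded median alone has error $Ck\epsilon^2\le CV/\ell$. Thus (12) holds with E3 as well.

Take $C_1=2C_2$ and $g=\min\{k,\lfloor\sqrt{B/(2C_2M)}\rfloor\}\ge1$. The record fits in $B$ bits, and $\log(1+g)\ge c\log(1+\min\{k,B/M\})$.

*2) Lower Bound:* Use family (a) with $m=\min\{m_k,\lceil8\log(128B/M)\rceil\}$. If $m=m_k$, the last term of (11) is not the minimum, as in Appendix B. Otherwise it can be omitted. In both cases $\mathcal R(B,0)\ge cV/m$, and $m\le C\log(1+\min\{k,B/M\})$. ∎

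### D. Proof of Theorem IV.3

Write $\tau^2=\zeta^2+\sigma^2/T=H\sigma^2/T$ and $\ell=\log(1+kH)$.

*1) Upper Bound:* Repeat E1 in $N_e=\lfloor\sqrt H\rfloor$ consecutive epochs. Each epoch draws its shards independently and uses $T_0=\lfloor T/(4N_e)\rfloor$. Since $N_e\le\sqrt{2T}$, we have $T/N_e\ge T_{\min}$. Each epoch has $\lfloor U/n\rfloor$ shards of size
$$n=\min\big\{\lceil\ell/(8\lambda)\rceil,\ \lceil U/3\rceil\big\}.$$

For a clean shard $\mathcal S$, let $w_{\mathcal S}$ minimize the average of its members' losses. Strong convexity and independence give
$$\mathbb E\|w_{\mathcal S}-w^\star\|^2\le\frac1{\mu^2}\,\mathbb E\Big\|\frac1n\sum_{u\in\mathcal S}\nabla\mathcal L_u(w^\star)\Big\|^2\le\frac{\zeta^2}{\mu^2n}.$$
In particular, $\mathbb E\|w_{\mathcal S}\|^2\le4R^2$. Apply Lemma A.1 to the average loss, conditionally on the members' distributions. The shard's model has error at most
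$$\frac{C(\zeta^2+N_e\sigma^2/T)}{\mu^2n}\le\frac{C\tau^2}{\mu^2n}\le\frac{C\tau^2}{\mu^2U}\Big(1+\frac k\ell\Big).$$
The same bound holds for the average of the clean models. Likewise, the clean backup has error at most $Ck\tau^2/(\mu^2U)$, and it is independent of the random shards.

Let $X$ count the clean shards over all epochs. We have $n-1\le(U-k)/2$ and $n\le\ell U/k$. The counting part of Lemma A.2 does not involve the losses, and the epochs are independent. Hence $\operatorname{Var}X\le\mathbb EX$ and
$$\mathbb EX\ge N_e\cdot\frac{k}{2\ell}\cdot\frac{(1+kH)^{-1/4}}{3}\ge\frac{c(kH)^{1/4}}{\ell}\ge c\ell .$$
The fallback is thus used with probability at most $C/\ell$, which proves the upper bound.

*2) Lower Bound:* The bound $c\tau^2/(\mu^2U)$ holds without attackers, by Appendix F-1. For the second term of (6), suppose first that $H\le2$. Then Theorem IV.1 applies, since identical users satisfy AS4.

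If $H>2$, then $\zeta^2\ge\tau^2/2$. Use family (b) with $m=\lceil16\ell\rceil$, which is at most $M/2$ because $1+kH\le2UT$. Now
$$\frac{\Delta^2}{\mu^2}\ge\frac{ck\tau^2}{\mu^2U\ell},\qquad e^{m/8}\epsilon^2\ge kH\epsilon^2=\frac{k\tau^2}{\mu^2U},$$
and (11) completes the proof. ∎

### E. Proof of Theorem IV.4

Let $\Psi$ denote the minimum in (7), and let $\ell=\log(2+\chi)$.

*1) Upper Bound:* Theorem IV.1 gives $\mathcal R\le Ck\epsilon^2/\log(1+k)$. This suffices if $\chi>k$, since then $\chi^2/\ell^2\ge ck/\log(1+k)$.

If $\chi\le k$, take $n=\lceil\ell/(4\lambda)\rceil$ and $J=\lfloor U/n\rfloor$. As $\ell\le k\log3$, we have $n-1\le U/3\le(U-k)/2$. Also,
$$V_n\le\frac{6k\epsilon^2}{\ell},\qquad J\ge\frac{k}{2\ell},\qquad e^{2\lambda n}\le3\sqrt{2+\chi}.$$
By (9), the error is at most
$$C\epsilon^2\Big(\frac{\chi^2}{\ell^2}+1+\ell\sqrt{2+\chi}\Big)\le C\epsilon^2\Big(1+\frac{\chi^2}{\ell^2}\Big).$$
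The better of the two parameter choices gives (7).

*2) Lower Bound:* Appendix F-1 gives $\mathcal R\ge c\epsilon^2$, so assume $\Psi\ge1$. Use family (a) with $m=\lceil8\log(1+\Psi)\rceil$. Then $m\le m_k$ and $m\le C\ell$. The three finite terms of (11) are at least
$$\frac{ck\epsilon^2}{m},\qquad\frac{c\chi^2\epsilon^2}{m^2},\qquad\Psi\epsilon^2,$$
and each of these is at least $c\Psi\epsilon^2$. ∎

### F. Proofs of Propositions IV.1 and IV.2

*1) Sampling Error:* Let $f(w;z)=\frac\mu2\|w\|^2-z\langle e_1,w\rangle$, where $e_1$ is the first basis vector and $z\in\{\pm\sigma/2\}$ has mean $\pm c\sigma/\sqrt s$. For small $c$, the two laws of $s$ independent samples are within total variation $1/2$. The two minimizers are $2c\sigma/(\mu\sqrt s)$ apart. Le Cam's two-point bound therefore gives error at least $c\sigma^2/(\mu^2s)$ from $s$ honest replies.

These losses are quadratic and their noise is bounded. So $s=UT$ gives $\mathcal R\ge c\epsilon^2$ in every class above. Drawing one $z\in\{\pm\zeta/2\}$ per user gives $c\zeta^2/(\mu^2U)$ under AS4 in the same way.

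*2) Proposition IV.1:* For early detection, the upper bound is Lemma A.1. For the lower bound, let $k$ users return zeros and take $s=(U-k)T$ above.

Without detection, the upper bound is Lemma A.3. For the lower bound, use Steps 1–2 of the proof of Lemma A.5 with family (a), $m=1$, both values $\theta=\pm1$, and $h=0$. The replies are independent of $\theta$, and the minimizers are $\pm\frac{2\Delta}{3\mu}e_1$. So with probability at least $1/2-1/4$, the output is at distance at least $2\Delta/(3\mu)$ from $w^\star$ while $|\mathcal K|\le k$. The error is at least $cV\ge ck\epsilon^2$. ∎

*3) Proposition IV.2:* Use family (c) with $m=m_k$. As in Appendix B, $e^{m/8}\epsilon^2\ge V\ge\Delta^2/\mu^2$. Since $\lambda\ge k/U$, (11) gives the second term of (8). The first term is the sampling error. ∎

### G. Proofs of Auxiliary Lemmas

*1) Proof of Lemma A.1:* Let $\bar w_t$ follow (3) with exact gradients. Put $\gamma_t=\mu\eta_t$ and $s=\sigma^2/(\mu^2n)$. Since $\eta_t\le1/L$, the map $w\mapsto w-\eta_t\nabla\mathcal L(w)$ is $(1-\gamma_t)$-Lipschitz. Hence $\|\bar w_{2T_0}-w^\star\|\le e^{-T_0/\kappa}\|w^\star\|$.

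Let $a_t=\mathbb E\|w_t-\bar w_t\|^2$ and $d_t=\|\mathbb Ew_t-\bar w_t\|$. Both vanish at $t=0$, and
$$a_{t+1}\le(1-\gamma_t)a_t+\gamma_t^2s,\qquad d_{t+1}\le(1-\gamma_t)d_t+\frac{\gamma_t\rho}{2\mu}\,a_t .$$
The second inequality follows by expanding $\nabla\mathcal L$ to first order around $\bar w_t$.

The step sizes satisfy $\gamma_t(1-\gamma_t/2)\le\gamma_{t+1}$. By induction, $a_t\le2\gamma_ts$ and $d_t\le2\gamma_ts\rho/\mu$. Both claims now follow from $\gamma_{2T_0}\le2/T_0$. ∎

*2) Proof of Lemma A.2:* Let $q_i=\max\{U-|\mathcal K|-i,0\}/(U-i)$, which is nonincreasing in $i$. A given shard is clean with probability $q=\prod_{i=0}^{n-1}q_i$. For $i\le(U-k)/2$,
$$\frac1{q_i}\le1+\frac{2k}{U-k}\le e^{2\lambda},$$
so $q\ge e^{-2\lambda n}$. Two given shards are both clean with probability $\prod_{i=0}^{2n-1}q_i\le q^2$. Hence $\operatorname{Var}X\le\mathbb EX=Jq$. Chebyshev's inequality gives
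$$\Pr(X=0)\le\frac1{Jq},\qquad\mathbb E\Big[\frac1X;\ X\ge1\Big]\le\frac2{Jq}+\Pr\Big(X<\frac{Jq}2\Big)\le\frac6{Jq}.$$

Condition on the random shards. The clean models are then i.i.d., whatever the attackers do. If $X\ge1$, the error of their average is the squared bias of one model plus its variance divided by $X$. By Lemma A.1, this is at most
$$C\big(\min\{V_n,\rho^2V_n^2/\mu^2\}+\epsilon^2+V_n/X\big).$$
If $X=0$, the error is at most $Ck\epsilon^2$. Taking expectations proves (9). ∎

*3) Proof of Lemma A.3:* Let $x_1,\dots,x_{3k}$ be the backup models, of which $a\ge2k$ are clean. Let $x$ minimize $\sum_i\|x-x_i\|$, and put $d=\|x-w^\star\|$. Use $\|x-x_i\|\ge d-\|x_i-w^\star\|$ for the clean models and $\|x-x_i\|\ge\|x_i-w^\star\|-d$ for the others. Comparing $x$ with $w^\star$ gives
$$(2a-3k)\,d\le2\sum_{i\text{ clean}}\|x_i-w^\star\|.$$
Since $2a-3k\ge a/2$, we obtain $d^2\le\frac{16}{a}\sum_{i\text{ clean}}\|x_i-w^\star\|^2$. The right side is independent of the random shards and has mean at most $Ck\epsilon^2$. ∎

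*4) Proof of Lemma A.4:* Let $e_1,\dots,e_m$ be the standard basis. For $0<p\le1$ and $a>0$, let $z=a\theta_ie_i$ with probability $p/m$ for each $i$, and $z=0$ otherwise. Then
$$\mathbb E\|z\|^2=a^2p,\qquad\mathbb Ez=\frac{ap}{m}\theta,\qquad\sum_z\max_\theta{\Pr}_\theta(z)=1+p .$$

For (a), take $T$ independent copies with $p=\lambda/(16T)$ and $a^2p=\sigma^2/2$. The sum in (10) is at most $(1+p)^T\le e^{\lambda/16}$. For (b), repeat a single copy $T$ times, with $p=\lambda/16$ and $a^2p=\zeta^2$. The sum is $1+p\le e^{\lambda/16}$. In both cases $\Delta^2=a^2p^2/m$, as claimed.

For (c), let $\gamma=\lambda/(16\sqrt{mT})$. In each round, draw $i$ uniformly from $[m]$ and a sign $s$ with mean $\gamma\theta_i$, and set $z=\frac\sigma4se_i$. Then $\Delta^2=\sigma^2\gamma^2/(16m)$, as claimed.

Condition on the indices, and let $T_i$ count the occurrences of $i$. The sum in (10) then factors as $\prod_i(1+\delta_i)$, where $\delta_i$ is the total variation distance between $T_i$ signs of mean $\gamma$ and $T_i$ signs of mean $-\gamma$. Their Hellinger affinity is $(1-\gamma^2)^{T_i/2}$, so
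$$\delta_i\le\sqrt{1-(1-\gamma^2)^{T_i}}\le\gamma\sqrt{T_i}.$$
By the Cauchy–Schwarz inequality, the product is at most $e^{\gamma\sqrt{mT}}=e^{\lambda/16}$. Averaging over the indices, whose law does not depend on $\theta$, completes the proof. ∎

*5) Proof of Lemma A.5:* Fix any server. We construct a random instance and a random attack.

**Step 1: The losses.** By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of $\{\pm1\}^m$. Greedy selection therefore yields $N\ge e^{m/8}$ vectors $\theta_1,\dots,\theta_N$ at pairwise Hamming distance at least $m/4$. Set
$$D=M-m,\qquad\nu=\frac{3\mu}2,\qquad r=\frac{\Delta}{2\nu},\qquad x_j=\Big(\frac{\Delta\,\theta_j}{\nu\sqrt m},\,0\Big)\in\mathbb R^m\times\mathbb R^D .$$
Then $\|x_j\|=2r$, and the open balls of radius $r$ around the points $x_j$ are disjoint.

Fix a smooth function $\varphi$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[1,\infty)$. For a unit vector $v$, let $\psi_v(w)=\langle v,w\rangle\varphi(\|w\|^2)$. This function is supported in the unit ball. By the chain rule, its first three derivatives have operator norm at most a constant $C_0\ge1$ that does not depend on $M$.

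Draw $\mathbf v=(v_1,\dots,v_N)$ with independent entries, each uniform on $\{0\}^m\times\{\pm D^{-1/2}\}^D$. For a height $h$ with
$$h\le\min\Big\{\frac{r}{3C_0},\ \frac{\rho r^2}{C_0\nu}\Big\},\tag{14}$$
define
$$\Phi(w)=\frac\nu2\|w\|^2-\nu hr\sum_{j=1}^N\psi_{v_j}\Big(\frac{w-x_j}{r}\Big).$$
At most one summand is active at each point. The perturbation thus has gradient norm at most $C_0\nu h$, Hessian norm at most $C_0\nu h/r\le\mu/2$, and third derivative norm at most $C_0\nu h/r^2\le\rho$. So the Hessian of $\Phi$ is $\rho$-Lipschitz and has eigenvalues in $[\mu,2\mu]$.

A sample consists of a tilt $z$ and an independent vector $\omega\sim\mathcal N\big(0,\frac{\sigma^2}{16M}I_M\big)$. Its loss is
$$f(w;z,\omega)=\Phi(w)-\langle(z,0)+\omega,\ w\rangle .$$
Draw $j^\star$ uniformly from $[N]$, and give the honest users' tilts the law $P_{\theta_{j^\star}}$. The population loss is $\Phi(w)-\nu\langle x_{j^\star},w\rangle$. Within distance $r/2$ of $x_{j^\star}$, its gradient is $\nu(w-x_{j^\star}-hv_{j^\star})$. Since $h\le r/3$,
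$$w^\star=x_{j^\star}+hv_{j^\star},\qquad\|w^\star\|\le3r=\frac\Delta\mu\le R.\tag{15}$$

With family (a), the gradient variance is at most $\sigma^2/2+\sigma^2/16$, so AS1–AS2 hold. With family (b), each user's fixed tilt defines its loss, and AS4 holds. Family (c) is treated in Step 4.

**Step 2: The attack.** Let $Q$ be the probability law proportional to $\max_\theta P_\theta$, and let $\pi=e^{-\lambda/16}$. By (10), $Q\ge\pi P_\theta$ for every $\theta$. Hence there are probability laws $P'_\theta$ with
$$Q=\pi P_\theta+(1-\pi)P'_\theta .$$
Make each user malicious independently with probability $1-\pi$. A malicious user draws its tilts from $P'_{\theta_{j^\star}}$ and otherwise behaves honestly. The collection $Z$ of all training tilts then has law $Q^{\otimes U}$ for every value of $j^\star$. Thus $Z$ is independent of $j^\star$.

We claim that
$$\Pr(|\mathcal K|>k)\le\tfrac14.\tag{16}$$
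Give each user an independent standard exponential variable, and declare it malicious if this variable is at most $\lambda/16$. The $(k+1)$st smallest variable has the law of $\sum_{i=0}^kE_i/(U-i)$, where the $E_i$ are independent standard exponentials. The weights $1/(U-i)$ have sum $\Lambda\ge\lambda$.

If the weighted sum is at most $\lambda/16$, then the indices with $E_i\le1/8$ carry weight at least $\Lambda/2$. Their expected weight is at most $\Lambda/8$, so Markov's inequality gives (16). When $|\mathcal K|>k$, we let the server output zero.

**Step 3: The information available to the server.** Let $W$ consist of the seed and $Z$. Given $W$ and the earlier replies, the next query point and its tilt are determined. The reply is then a known vector, plus a function of $\mathbf v$ of norm at most $C_0\nu h$, plus fresh Gaussian noise. Its conditional mutual information with $\mathbf v$ is at most its expected divergence from the Gaussian centered at the known vector. This is at most
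$$\iota=\frac{(C_0\nu h)^2}{2\sigma^2/(16M)}=\frac{18\,C_0^2M\mu^2h^2}{\sigma^2}.$$
The chain rule, data processing, and the size of the record give
$$I(\mathbf v;Y\mid W)\le\min\{UT\iota,\ B\}.$$

Let $Z'$ be the tilts of the $A$ later queries, let $Y'$ be their replies, and put $F=(W,j^\star,\mathcal K,Z')$. The vectors $\mathbf v$, the seed, and the Gaussian noises are mutually independent, and jointly independent of $(j^\star,\mathcal K,Z,Z')$. The record $Y$ is a function of these three and of $Z$. Therefore, given $W$, the pair $(\mathbf v,Y)$ is independent of $(j^\star,\mathcal K,Z')$. By Step 2, $j^\star$ is uniform given $W$. It follows that
$$I(v_{j^\star};Y\mid F)=\frac1N\sum_{j=1}^NI(v_j;Y\mid W)\le\frac1N\,I(\mathbf v;Y\mid W),$$
where the inequality holds because the $v_j$ are independent given $W$.

The bound for a single reply also applies after detection, conditionally on $(Y,F)$ and the earlier entries of $Y'$. Hence
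$$I(v_{j^\star};Y'\mid Y,F)\le I(\mathbf v;Y'\mid Y,F)\le A\iota .$$
Finally, $v_{j^\star}$ is independent of $F$, and $\hat w$ is a function of $(Y,Y',F)$. Thus
$$I(v_{j^\star};\hat w)\le e^{-m/8}\min\{UT\iota,B\}+A\iota.\tag{17}$$

Take $h^2$ to be a sufficiently small universal constant times the minimum in (11). Then (14) holds, and each of the two terms in (17) is at most $M/128$. If $e^{m/8}\ge128B/M$, this remains true with the last term of (11) omitted. In either case,
$$I(v_{j^\star};\hat w)\le\frac M{64}\le\frac D{32}.$$

**Step 4: The error.** We use the following form of Fano's inequality [23]. If $v$ is uniform on a finite set and $\Pr(\|y-v\|<\frac12)\le p_0$ for every fixed $y$, then every estimator $\hat v$ satisfies
$$\Pr\big(\|\hat v-v\|<\tfrac12\big)\le\frac{I(v;\hat v)+\log2}{\log(1/p_0)}.$$
Two values of $v_{j^\star}$ at distance less than $\frac12$ from the same point differ in fewer than $D/4$ coordinates. By Hoeffding's inequality we may take $p_0=e^{-D/8}$.

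Let $\hat v$ be $\hat w/h$ with its first $m$ coordinates set to zero. By (15), $\|\hat w-w^\star\|\ge h\|\hat v-v_{j^\star}\|$. AS3 gives $D\ge M/2\ge23$, so
$$\Pr\Big(\|\hat w-w^\star\|<\frac h2\Big)\le\frac14+\frac{8\log2}{D}\le\frac12 .$$
Together with (16), this gives
$$\Pr\Big(\|\hat w-w^\star\|\ge\frac h2\ \text{ and }\ |\mathcal K|\le k\Big)\ge\frac14.\tag{18}$$
For families (a) and (b), every value of $(\mathbf v,j^\star,\mathcal K)$ with $|\mathcal K|\le k$ defines an admissible instance and attack. One of them has mean-squared error at least $h^2/16$, which proves (11).

For family (c), condition each $\omega$ on $\|\omega\|\le\sigma/2$. Its mean stays zero by symmetry. Since $\|z-\mathbb Ez\|\le\sigma/2$, the gradient noise is now bounded by $\sigma$. A chi-squared variable with $M$ degrees of freedom exceeds $4M$ with probability at most $e^{-M/2}$. The conditioning therefore changes the whole experiment by at most $UTe^{-M/2}\le1/8$ in total variation. So (18) holds with $1/8$ in place of $1/4$, and (11) follows. ∎
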